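\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\LM}{\mathrm{LM}}

\title[Rates and coverage for Bayesian RDD]{Contraction rates and coverage for Bayesian regression discontinuity designs with heterogeneous treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A regression discontinuity design (RDD) identifies a causal effect as the jump of a regression function at a known cut-off. Tao, Wang and Ruppert (2025) model several sub-populations with a hierarchical Gaussian process. They state a consistency theorem, without a rate, assuming a known common mean, known kernels and independent effects. We remove these three restrictions and determine the rate. For their implemented prior and Sobolev smoothness $s>1/2$, the posterior of the effects contracts at rate $n^{-(2s-1)/(4s+2)}\log n$, and the exponent is sharp. Restricting to a data-driven window gives the minimax rate up to a logarithmic factor. For fixed kernels we prove a Bernstein--von Mises theorem. With squared exponential kernels and a truth in their reproducing kernel Hilbert space, credible intervals have asymptotically exact coverage, and the posterior variance equals the minimax risk to first order, with an explicit constant. We also show that the earlier theorem fails without an additional hypothesis.
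\end{abstract}
\maketitle

\section{Introduction}
Since Thistlethwaite and Campbell (1960), the regression discontinuity design has been used to study treatments that are given to the units whose running variable passes a cut-off. If the mean potential outcomes are continuous there, the effect at the cut-off equals the jump in the mean observed outcome (Hahn et al., 2001).

This paper concerns samples made up of known sub-populations, each with its own jump. Tao, Wang and Ruppert (2025), henceforth TWR, propose a hierarchical Gaussian process prior for this setting and report good accuracy and coverage in simulations. Their Theorem 1 asserts posterior consistency when the common mean function and the kernels are known and the effects are independent. Under these assumptions the sub-populations decouple. The theorem therefore does not apply to the hierarchical procedure, and it addresses neither rates nor coverage.

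We analyze the hierarchical model itself. Theorem~\ref{t1} gives the sharp contraction exponent when the common mean, amplitudes, length scales and variances are all unknown and the effects may be dependent. Theorem~\ref{t2} shows that a localized posterior adapts to the minimax exponent. Theorems~\ref{t3} and~\ref{t4} give the limiting posterior and the coverage of credible intervals when the kernels are fixed.

We review related work below. Section 2 gives the model and the results, Section 3 discusses what remains open, and the appendix contains the proofs.

\subsection{Background and literature review}
TWR build on the consistency theorem of Choi and Schervish (2007). The other closely related work is Branson et al.\ (2019), who treat one population with a separate Gaussian process on each side of the cut-off. Their contraction statements keep the amplitude fixed and draw on the theory of van der Vaart and van Zanten (2008, 2009), which concerns global losses. A global loss does not by itself control a jump, because a steep continuous function is close to a step in $L^2$. Sugasawa et al.\ (2023) and Kondo and Sugasawa (2026) propose other Bayesian methods for heterogeneous effects.

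The half-Cauchy hyperpriors of TWR add a second difficulty, since the usual sieves no longer have complements of exponentially small prior mass. For heavy-tailed length-scale priors, Castillo and Randrianarisoa (2024) obtain global rates by tempering the likelihood or using a special prior on the noise variance. We treat the ordinary posterior. Our argument shows that a kernel rough enough to imitate a jump also produces fluctuations elsewhere, which the data reject.

It is known that globally adaptive procedures can be suboptimal for local functionals; see Cai et al.\ (2007), and Arbel et al.\ (2013), Szab\'o (2014) and Knapik et al.\ (2016) for Bayesian sequence models. Theorem~\ref{t1}(b) establishes this phenomenon for the RDD posterior. Our remedy combines the windowing used by TWR with the selection rule of Lepski (1990).

Coverage under Gaussian priors is studied in other models by Knapik et al.\ (2011), Yang et al.\ (2017) and Hadji and Szab\'o (2021). Our exact minimax bound uses a hardest one-dimensional subfamily, an idea of Donoho (1994) applied to RDD by Armstrong and Koles\'ar (2018). The scale $\log n/\log\log n$ in Theorem~\ref{t4} also governs the estimation of squared exponential kernel parameters (Qaqish et al., 2026).

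\section{Model and methodology}
Let $H=1_{[0,\infty)}$. For $j=1,\dots,J$ and $i=1,\dots,n_j$ we observe $Z_{ij}$ and
\[
Y_{ij}=f_j(Z_{ij})+\delta_jH(Z_{ij})+\varepsilon_{ij}.
\]
Given the running variables $\Z$, the errors are independent centered Gaussians with standard deviation $\sigma_{+j}$ if $Z_{ij}\ge0$ and $\sigma_{-j}$ otherwise. Put $n=\sum_j n_j$. A subscript $0$ marks true values, and $\mu_j=f_{j0}+\delta_{j0}H$. The vector $\sigma_0\in(0,\infty)^{2J}$ is fixed throughout.

We write $\|\cdot\|$ for the norm of $L^2[-1,1]$ and $|\cdot|$ for the Euclidean norm. The constants $c,C>0$ may change from line to line. The class $\mathcal F^s(B)$ consists of all $(f_0,\delta_0)$ with $|\delta_0|\le B$ and
\[
f_{j0}(z)=\int e^{i\omega z}\hat f_j(\omega)\,d\omega,\qquad \int(1+\omega^2)^s|\hat f_j(\omega)|^2d\omega\le B^2 .
\]
Continuously differentiable functions are covered by $s=1$. Smooth functions with a kink at the cut-off are covered by every $s<3/2$.

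\subsection{Model}
Given the kernels, the prior of TWR takes
\[
g\sim{\rm GP}(0,K_g),\qquad f_j\mid g\sim{\rm GP}(g,K_j)\quad\text{independently}.
\]
The vector $\delta$, the vector $\sigma$ and the collection (kernels, $g$, $f$) are independent. The coordinates of $\delta$ may be dependent. We denote the prior by $\Pi$ and the posterior by $\Pi_n$. All four theorems assume the following.
\begin{itemize}
\item[(A1)] $J$ is fixed and $n_j\ge cn$. The $Z_{ij}$ are independent with densities $p_j$ on $[-1,1]$, where $c\le p_j\le C$.
\item[(A2)] The prior density of $\delta$ is bounded away from zero on compact sets, and that of $\sigma$ is bounded away from zero near $\sigma_0$.
\end{itemize}

A kernel has spectral density $S$ if $K(z,z')=\int e^{i\omega(z-z')}S(\omega)d\omega$. The squared exponential and Mat\'ern families have $S(\omega)=r^2a^{-1}S_0(\omega/a)$, where $S_0$ is the probability density proportional to $e^{-\omega^2/2}$ and $(1+\omega^2)^{-\nu-1/2}$ respectively. Here $r$ is the amplitude and $1/a$ is the length scale.

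\begin{theorem}[Sharp contraction rate]\label{t1}
Let $s>1/2$ and $B>0$, and assume:
\begin{enumerate}
\item $K_g$ and $K_1=\dots=K_J$ are both squared exponential, or both Mat\'ern with the same $\nu\ge s-1/2$. Their parameters are $(r_g,a_g)$ and $(r,a)$.
\item $r_g^2,r^2,a_g,a$ are independent, with densities at least $c\min(x,1/x)^C$. For $a_g$ and $a$, this lower bound may carry an additional factor $e^{-Cx}$.
\item $r_g$ and $r$ have a finite moment of some positive order.
\end{enumerate}
Let $\rho_n=n^{-(2s-1)/(4s+2)}$. Let $\ell_n=\log n$ in the squared exponential case and $\ell_n=1$ in the Mat\'ern case. Then, for every $M_n\to\infty$:
\begin{itemize}
\item[(a)] $\sup_{\mathcal F^s(B)}\E_0\Pi_n(|\delta-\delta_0|>M_n\ell_n\rho_n)\to0$.
\item[(b)] $\inf_{\mathcal F^s(B)}\E_0\Pi_n(|\delta-\delta_0|\le\rho_n/M_n)\to0$.
\item[(c)] If $a_g$ and $a$ also have exponential tails, then uniformly over $\mathcal F^s(B)$,
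\[
\E_0\Pi_n\Big(\max_j\|f_j+\delta_jH-\mu_j\|+|\sigma-\sigma_0|>M_n\ell_n^{1/2}n^{-s/(2s+1)}\Big)\to0 .
\]
\end{itemize}
\end{theorem}

Parts (a) and (b) apply to the prior implemented by TWR, which puts half-Cauchy laws on $r_g^2,r^2,a_g^2,a^2$ and the variances, and a Gaussian mixture on $\delta$. Part (c) allows, for instance, Gamma laws on $a_g$ and $a$. Its tail condition excludes length scales so short that the process is indistinguishable from noise. The theorem follows from Proposition~\ref{pmain} in the appendix, which covers general mixtures of kernels with monotone spectral densities.

The rate $\rho_n$ is slower than the minimax rate, but localization closes the gap. Consider the dyadic numbers $w\le1$ with $nw\ge\log^9n$. Let $\Pi^w$ be the posterior computed from the observations with $|Z_{ij}|\le w$. Let $\tilde\delta_w$ be its vector of medians for $\delta$, and put $\tau_w=(nw)^{-1/2}\log^4n$. Define $\hat w$ as the largest $w$ such that
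\[
\Pi^w(|\delta-\tilde\delta_{w'}|_\infty>\tau_{w'})\le(\log n)^{-1/4}\quad\text{for all }w'\le w,
\]
and set $\hat w=1$ if there is none.

\begin{theorem}[Adaptation to the minimax exponent]\label{t2}
Take squared exponential kernels satisfying assumptions (1)--(3), without the factor $e^{-Cx}$. For every $s>1/2$ and $B>0$,
\[
\sup_{\mathcal F^s(B)}\E_0\Pi^{\hat w}\big(|\delta-\delta_0|_\infty>3n^{-(2s-1)/(4s)}\log^4n\big)\to0 .
\]
No estimator has error $o_P(n^{-(2s-1)/(4s)})$ uniformly over $\mathcal F^s(B)$.
\end{theorem}

\subsection{Posterior distribution of $\delta$}
We now fix the kernels, as TWR do in their theorem, but $g$ stays unknown and the effects may still be dependent. Their theorem places no condition on the relation between the kernel and $f_0$. Such a condition is needed even when the prior has full support.

\begin{proposition}\label{pce}
Let $J=1$, $g=0$, $f_0(z)=e^z$ and $\delta_0=0$. Take a uniform design, priors on $\sigma_\pm$ concentrated at the true value $1$, and $\delta\sim N(0,1)$. There is a $C^\infty$ kernel, whose reproducing kernel Hilbert space (RKHS) contains all polynomials, for which $\limsup_n\E_0\Pi_n(\delta<-1/2)=1$.
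\end{proposition}

This example meets every hypothesis of Theorem 1 of TWR. The gap is in the proof of their Lemma 3, where the tests for $\delta$ are checked only at $f=f_0$.

To state a sufficient condition we use the following notation.
\begin{itemize}
\item $\HH$ is the RKHS of the vector process $(f_1,\dots,f_J)$. For $h=(h_j)$, put $h(\Z)=(h_j(Z_{ij}))\in\R^n$.
\item $X$ is the $n\times J$ matrix with $X\delta=(\delta_jH(Z_{ij}))$.
\item $\Sigma$ is the true error covariance, and $V$ is $\Sigma$ plus the prior covariance of $f(\Z)$.
\item $I_n=X^TV^{-1}X$ has smallest eigenvalue $\lambda_n$, and $\hat\delta=I_n^{-1}X^TV^{-1}\Y$.
\item $q_n=\inf_{h\in\HH}\{n\sum_j\|f_{j0}-h_j\|^2+\|h\|_\HH^2\}$ and $k_n=\log n/\log\log n$.
\end{itemize}
In the next two theorems the truth is fixed, and random quantities converge in $P_0$-probability unless stated otherwise.

\begin{theorem}[Fixed kernels]\label{t3}
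Assume:
\begin{enumerate}
\item $\E_\Pi(f_j(z)-f_j(z'))^2\le C|z-z'|^\alpha$ for some $\alpha>1$ and all $j$.
\item The prior density of $\delta$ is continuous at $\delta_0$.
\end{enumerate}
Then the following hold.
\begin{itemize}
\item[(a)] If $q_n/\lambda_n\to0$, the posterior is consistent for $(f,\sigma,\delta)$, with the $L^2$ norm on $f$. Moreover, $\Pi_n(|I_n^{1/2}(\delta-\delta_0)|>M_n\sqrt{1+q_n})\to0$ for every $M_n\to\infty$.
\item[(b)] Let $(f_0,\delta_0)\in\mathcal F^s(B)$ with $s>1/2$. If all kernels are squared exponential, then (a) applies and $\delta$ contracts at rate $k_n^{1/2-s}$. If all are Mat\'ern with a common $\nu>1/2$, $\nu\ge s-1/2$, then (a) applies and the rate is $n^{-(2s-1)/(4\nu+2)}$. This is minimax when $\nu=s-1/2$.
\item[(c)] If $f_0\in\HH$, then (a) applies and $\|\Pi_n(\delta\in\cdot)-N(\hat\delta,I_n^{-1})\|_{TV}\to0$. Equal-tailed credible intervals for any nonzero linear combination of the effects have asymptotic coverage at least their nominal level.
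\end{itemize}
\end{theorem}

Assumption (1) holds for all $C^2$ kernels, stationary or not, while TWR require $C^4$. The condition $q_n/\lambda_n\to0$ says that the prior approximates $f_0$ more easily than it approximates a step.

For the squared exponential kernel the limit is explicit. Let $\LM(x,y)=(x-y)/\log(x/y)$ be the logarithmic mean, with $\LM(x,x)=x$.

\begin{theorem}[Exact coverage and efficiency]\label{t4}
In Theorem~\ref{t3}(c), suppose that all kernels are squared exponential and that each $p_j$ has one-sided limits at $0$. Let $\Gamma_n$ be diagonal with
\[
(\Gamma_n)_{jj}=\frac{\pi\log n}{n_j\log\log n}\,\LM\Big(\frac{\sigma_{+j0}^2}{p_j(0+)},\frac{\sigma_{-j0}^2}{p_j(0-)}\Big).
\]
Then
\[
\|\Pi_n(\delta\in\cdot)-N(\hat\delta,\Gamma_n)\|_{TV}\to0,\qquad\Gamma_n^{-1/2}(\hat\delta-\delta_0)\xrightarrow{d}N(0,\Id).
\]
Hence the coverage of the credible intervals converges to the nominal level. Furthermore, given $\Z$ and with $\sigma_0$ known, the minimax mean squared error for $\delta_j$ over $\{\|f_0\|_\HH\le B,\ |\delta_0|\le B\}$ is $(1+o_P(1))(\Gamma_n)_{jj}$, for every $B>0$.
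\end{theorem}

\section{Discussion}
The hierarchical posterior of TWR learns the treatment effects at a polynomial rate without knowing the smoothness. Localization is needed to reach the minimax exponent, which supports their windowed variant. The matrix $\Gamma_n$ is diagonal and involves no kernel parameter. In the regime of Theorem~\ref{t4}, the gain from borrowing across sub-populations is therefore of lower order.

Our results assume Gaussian errors, fixed $J$, and design densities bounded above and below. They give convergence in probability, not almost surely. The coverage statements require fixed kernels and $f_0\in\HH$, and for squared exponential kernels $\HH$ consists of entire functions. Coverage with learned kernels, growing $J$, and the best logarithmic factors in Theorems~\ref{t1} and~\ref{t2} remain open.

\appendix
\section{Proofs}
Theorems~\ref{t1} and~\ref{t2} rest on the following bound. Its centering $\delta^*$ need not be the true effect, and this freedom will also give the lower bound.

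\begin{proposition}\label{pmain}
Assume (A1). Suppose that, $\Pi$-almost surely, each $K_g+K_j$ has an even spectral density $S_j$ that is nonincreasing on $(0,\infty)$, and that $\E_\Pi(\int S_j)^q\le C$ for some $q>0$. Let $D$ be an integer with $\log n\le L\le D\le c\sqrt{n/\log n}$, for a sufficiently small $c$. Assume:
\begin{itemize}
\item[(P1)] $\Pi\big(n\sum_j\|f_j+\delta_jH-\mu_j\|^2\le L,\ |\sigma-\sigma_0|\le n^{-1/2}\big)\ge e^{-L}$.
\item[(P2)] $\mu_j=\delta_j^*H+P_j+e_j$, where $P_j$ is a polynomial of degree at most $D$ and $n\|e_j\|^2\le L$.
\end{itemize}
Then $\E_0\Pi_n(|\delta-\delta^*|>CD/\sqrt n)\le CL/D$. Suppose in addition:
\begin{itemize}
\item[(P3)] $\Pi(\int_t^\infty S_j>CtS_j(t))\le Ce^{-ct}$ for all $j$ and $t\ge1$.
\end{itemize}
Then the same bound holds for the event $\max_j\|f_j+\delta_jH-\mu_j\|+|\sigma-\sigma_0|>C\sqrt{D/n}$. The constants depend only on $J$, $\sigma_0$ and the constants in the assumptions.
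\end{proposition}

Let $\mathcal P_d$ denote the polynomials of degree at most $d$. We use four standard facts.
\begin{itemize}
\item[(F1)] A centered Gaussian element of a Hilbert space with covariance $\mathcal C$ has norm at most $\sqrt{{\rm tr}\,\mathcal C}+\sqrt{2D\|\mathcal C\|_{op}}$ with probability at least $1-e^{-D}$.
\item[(F2)] A Gaussian vector in $\R^k$ with covariance $\succeq\tau\Id$ falls in a given ball of radius $M\sqrt k$ with probability at most $(eM^2/\tau)^{k/2}$. This is the maximal density times the volume.
\item[(F3)] If the points $x_i$ are $1/n$-separated, then $\int_{-T}^T|\sum_k u_ke^{i\omega x_k}|^2d\omega\le C(n+T)|u|^2$ (Montgomery and Vaughan, 1974).
\item[(F4)] If $d\ge e^2|\omega|$, then $e^{i\omega z}$ is within $|\omega|^{d+1}/(d+1)!\le e^{-d}$ of its Taylor polynomial of degree $d$ on $[-1,1]$.
\end{itemize}
For a truth in $\mathcal F^s(B)$, let $f_j^t$ be $f_{j0}$ with the frequencies $|\omega|>t$ removed. Then $\|f_{j0}-f_j^t\|^2_{L^2(\R)}\le Ct^{-2s}$. Since $\int|\hat f_j|\le C$, (F4) shows that $f_j^t$ is within $Ce^{-d}$ of $\mathcal P_d$ on $[-1,1]$ when $d\ge e^2t$. The lemmas used below are proved in Section~\ref{slem}.

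\subsection{Proof of Proposition \ref{pmain}}
Work on the design event of Lemma~\ref{lthin}. Fix a group $j$, with selected points $x_1,\dots,x_N$ and corresponding outcomes $y$. We identify a function with its vector of values at these points, and put $R=y-\mu_j$.

Take $\Omega=C_1D$ and $\mathsf B$ from Lemma~\ref{lspec}, and let $d=\lceil e^2\Omega\rceil$. Let $\mathcal S=\mathcal P_d+\R H$, and let $\mathsf P$ be the orthogonal projection of $\R^N$ onto $\mathcal S$. Lemma~\ref{lthin} provides $\vv\in\mathcal S$ with $\vv^TH=1$, $\vv\perp\mathcal P_d$ and $|\vv|^2\le CD/n$.

Let $A$ be the event that the design event holds and that every group satisfies
\[
|e_j|^2\le D,\qquad|\mathsf B^TR|^2\le CD,\qquad\text{the event $A_1$ of Lemma~\ref{lnuis}}.
\]
By Markov's inequality, (F1) and Lemma~\ref{lnuis}(i), $P_0(A^c)\le CL/D$. On $A$,
\begin{equation}\label{e1}
|\vv^Ty-\delta_j^*|=|\vv^T(R+e_j)|\le|\vv|\,(|\mathsf PR|+|e_j|)\le CD/\sqrt n .
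\end{equation}
Let $\PP$ be the joint law of the parameters and $\Y$ under the prior, given $\Z$. By Lemma~\ref{lcm}, it suffices to show $\PP(A\cap U)\le Ce^{-cD}$ for each of the two events $U$ in the proposition.

Condition on the kernels, $\delta$ and $\sigma$. Put $S^+=\min\{S_j,S_j(\Omega)\}$ and $\kappa=nS_j(\Omega)+\int S^+$. For a large constant $C_0$, we can discard three cases.
\begin{itemize}
\item The case $\int S_j>e^D$ has prior probability at most $Ce^{-qD}$.
\item The case $\max_\pm\sigma_{\pm j}>C_0$ is covered by Lemma~\ref{lnuis}(ii).
\item If $\kappa>C_0$, then $\mathsf B^TR$ is Gaussian in $\R^D$ with covariance $\succeq c\kappa\Id$, by Lemma~\ref{lspec}. By (F2), $A$ has conditional probability at most $e^{-D}$.
\end{itemize}

In the remaining case, represent $f_j=W^-+W^+$ with independent summands having spectral densities $S_j-S^+$ and $S^+$. The first density is supported in $[-\Omega,\Omega]$. By (F4), the Taylor polynomial $\phi\in\mathcal P_d$ of $W^-$ satisfies $\E(W^--\phi)^2(z)\le e^{D-2d}\le1/n$ on $[-1,1]$. Together with Lemma~\ref{lspec}, this shows that the covariance matrix of $\eta=f_j-\phi$ at the points $x_i$ has operator norm at most $C$.

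Consequently $\vv^Ty-\delta_j=\vv^T(\eta+\varepsilon)$ is centered Gaussian with variance at most $CD/n$. Its absolute value is at most $CD/\sqrt n$, except with probability $e^{-D}$. With \eqref{e1} and a union bound over $j$, this proves the first claim.

Under (P3) we may also assume $\int_\Omega^\infty S_j\le C\Omega S_j(\Omega)$. Then $\int S^+\le C\Omega S_j(\Omega)\le CD/n$, so $\E\eta^2(z)\le CD/n$. The covariance operator of $\eta$ on $L^2[-1,1]$ has norm at most $2\pi S_j(\Omega)+2/n\le C/n$. By (F1), $n\|\eta\|^2+|\eta|^2\le CD$ except with probability $2e^{-D}$. Since $f_j+\delta_jH-\mu_j\in\mathcal S+(\eta-e_j)$, Lemma~\ref{lnuis}(iii) gives the second claim. \qed

\subsection{Proof of Theorem \ref{t1}}
The spectral and moment conditions of Proposition~\ref{pmain} hold. Given $r_g^2\le1/n$, the event $n\|g\|^2\le4$ has probability at least $1/2$. Hence, uniformly in $|\delta^*|\le B$,
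\begin{equation}\label{e2}
\Pi\big(n\|g\|^2\le4,\ |\delta-\delta^*|\le n^{-1/2},\ |\sigma-\sigma_0|\le n^{-1/2}\big)\ge n^{-C}.
\end{equation}
This event is independent of $(r,a)$ and the processes $f_j-g$. We may assume that $M_n$ grows as slowly as we wish.

\emph{Parts (a) and (c).} Let $t=n^{1/(2s+1)}$, so that $n\|f_{j0}-f_j^t\|^2\le Ct$. We apply Lemma~\ref{lmass} to $W=f_j-g$ with $h=f_j^t$. Its RKHS norm satisfies $\|h\|_K^2\le\int_{-t}^t|\hat f_j|^2/S$.

In the squared exponential case, take $r^2\in[1,2]$ and $a\sqrt{\log t}/t\in[1,2]$. Splitting the integral at $|\omega|=a$ gives $\|h\|_K^2\le Ca(1+a^{-2s}t^{1/2})\le Ct$. By Lemma~\ref{lmass}, the log-determinant is at most $Ct\log n$.

In the Mat\'ern case, take $a\in[1,2]$ and $nr^2t^{-2\nu-1}\in[1,2]$. Then $\|h\|_K^2\le Cr^{-2}t^{2\nu+1-2s}\le Ct$. The RKHS is the Sobolev space of order $\nu+1/2$, so the $k$th covariance eigenvalue is at most $Cr^2k^{-2\nu-1}$. The log-determinant is therefore at most $\sum_k\log(1+C(t/k)^{2\nu+1})\le Ct$.

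Each of these hyperparameter sets has probability at least $n^{-C}e^{-Ct}$. With \eqref{e2}, this gives (P1) for $L=Ct\ell_n$. Condition (P2) holds with $\delta^*=\delta_0$ and $D=\lceil M_n^{1/2}L\rceil$. This $D$ is admissible because $s>1/2$. Since $t/\sqrt n=\rho_n$, part (a) follows.

Both families satisfy $\int_u^\infty S_0\le CuS_0(u)$ for $u\ge1$. Thus $\int_x^\infty S_j\le CxS_j(x)$ whenever $x\ge\max(a,a_g)$. Exponential tails give (P3), and part (c) follows.

\emph{Part (b).} Let $\chi$ be smooth and equal to $H$ outside $(-1,1)$. Let $\zeta$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. For $w\le1$ put
\begin{equation}\label{e3}
f_{j0}(z)=\epsilon\chi(z/w)\zeta(z),\qquad\delta_0=0,\qquad\epsilon=c_0w^{s-1/2}.
\end{equation}
The derivative of $f_{j0}$ is $\epsilon w^{-1}\chi'(z/w)+\epsilon H\zeta'$. Hence $|\hat f_j(\omega)|\le C_k\epsilon(1+|\omega|)^{-1}(1+w|\omega|)^{-k}$ for every $k$. The squared Sobolev norm is then at most $C\epsilon^2w^{1-2s}$, so this truth lies in $\mathcal F^s(B)$ for small $c_0$. Also $\|\mu_j-\epsilon H\|^2\le Cw^{2s}$.

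Take $w=u_n/t$, where $u_n\to0$ so slowly that $M_nu_n^{s-1/2}\to\infty$ and $nw^{2s}\ge\log n$. Set $\delta_j^*=\epsilon$ and $P_j=0$. By considering $r^2\le1/n$, we see that $\max_jn\|f_j-g\|^2\le4$ has prior probability at least $n^{-C}$. With \eqref{e2}, conditions (P1) and (P2) hold for $L=Cnw^{2s}=Cu_n^{2s}t$.

Apply Proposition~\ref{pmain} with $D=\lceil L/u_n\rceil$. The posterior concentrates within $Cu_n^{2s-1}\rho_n$ of $\delta^*$. This radius and $\rho_n/M_n$ are both of smaller order than $\epsilon=c_0u_n^{s-1/2}\rho_n$, which proves (b). \qed

\subsection{Proof of Theorem \ref{t2}}
Let $w^*$ be the largest dyadic number not exceeding $n^{-1/(2s)}$, and fix a window $w\le w^*$. Except with probability $Ce^{-cnw}$, the number of observations of each group in the window is of order $nw$. Condition on which observations these are, and rescale the window to $[-1,1]$. Assumption (A1) and the spectral and moment conditions are preserved, with constants independent of $w$.

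Take $r^2,a\in[1/w,2/w]$, an event of probability at least $n^{-C}$, and let $h=f_j^{1/w}$. The spectral density is at least $c$ on $[-1/w,1/w]$, so $\|h\|_K\le C$. Moreover,
\[
nw\,\|(f_{j0}-h)(w\,\cdot)\|^2\le Cnw^{2s}\le C .
\]
The rescaled kernel has inverse length scale in $[1,2]$. Lemma~\ref{lmass} and \eqref{e2} therefore give (P1) with $L=C\log^2n$. The function $h(w\,\cdot)$ has frequencies in $[-1,1]$, so (P2) holds with $\delta^*=\delta_0$ and $D=\lceil\log^{7/2}n\rceil$. This $D$ is admissible because $nw\ge\log^9n$. For large $n$, Proposition~\ref{pmain} yields
\[
\E_0\Pi^w(|\delta-\delta_0|_\infty>\tau_w/2)\le C(\log n)^{-3/2}.
\]
There are $O(\log n)$ windows. By Markov's inequality, with probability $1-O((\log n)^{-1/4})$ these posterior probabilities are at most $(\log n)^{-1/4}$ for all $w\le w^*$. On that event $|\tilde\delta_w-\delta_0|_\infty\le\tau_w/2$ for all such $w$. Hence $w^*$ satisfies the selection rule, and $\hat w\ge w^*$. The rule with $w'=w^*$ then gives
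\[
\Pi^{\hat w}(|\delta-\delta_0|_\infty>3\tau_{w^*}/2)\le(\log n)^{-1/4},
\]
which is the upper bound.

For the lower bound, take \eqref{e3} with $w=n^{-1/(2s)}$ and compare it with the truth $f_0=0$, $\delta_{j0}=\epsilon$. The Kullback--Leibler divergence is at most $Cnw^{2s}=C$, and the effects differ by $c_0n^{-(2s-1)/(4s)}$. An estimator with error of smaller order would give a consistent test between the two laws, which bounded divergence rules out. \qed

\subsection{Proof of Theorem \ref{t3}}
The kernel ridge regression identity is
\begin{equation}\label{e4}
u^TV^{-1}u=\min_{h\in\HH}\big\{|\Sigma^{-1/2}(u-h(\Z))|^2+\|h\|_\HH^2\big\}.
\end{equation}
Let $h^b$ be the minimizer for $u=Xb$. The normal equations give
\begin{equation}\label{e5}
Xb-h^b(\Z)=\Sigma V^{-1}Xb,\qquad\langle h^b,h\rangle_\HH=b^TX^TV^{-1}h(\Z)\quad(h\in\HH).
\end{equation}

Work on the event of Lemma~\ref{lthin}. Assumption (1) implies $|h_j(z)-h_j(z')|^2\le C\|h\|_\HH^2|z-z'|$. Each group has $c\sqrt n$ disjoint pairs of points that lie on opposite sides of $0$ and within $n^{-1/2}$ of it. For each such pair $(z,z')$,
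\[
b_j^2\le3(b_jH-h_j)^2(z)+3(b_jH-h_j)^2(z')+Cn^{-1/2}\|h\|_\HH^2 .
\]
Summing over the pairs and using \eqref{e4} gives $\lambda_n\ge c\sqrt n$. Taking $h=0$ gives $I_n\preceq Cn\Id$.

\emph{Consistency of $\sigma$ and the regression functions.} Suppose $q_n/\lambda_n\to0$. Then $q_n=o(n)$, so $f_0$ lies in the $L^2$ closure of $\HH$, which is the support of the prior. Thus (P1) holds for some $L=o(n)$.

Let $\mathcal S$ be the step functions on $2k$ equal cells of $[-1,1]$, where $k=\lceil n^{1/\alpha}\rceil$. Lemma~\ref{lthin} gives $n\|\psi\|^2\le C|\psi|^2$ on $\mathcal S$. We can write $\mu_j\in\mathcal S+e_j$ with $\|e_j\|\to0$. Enlarge $L=o(n)$ so that it exceeds $k$ and each $n\|e_j\|^2$, and choose $D$ with $L\ll D\ll n$. Then $|e_j|^2\le D$ with probability tending to one.

The difference between $f_j$ and its step interpolant has prior variance at most $C/n$ at every point. By (F1) it is small in the sense of Lemma~\ref{lnuis}, except with probability $2e^{-D}$. Lemmas~\ref{lcm} and~\ref{lnuis} now show that the posterior is consistent for $\sigma$ and for each $f_j+\delta_jH$.

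\emph{The conditional posterior of $\delta$.} We may restrict attention to those $\sigma$ whose $2J$ relative errors $t_l=\sigma_l^2/\sigma_{l0}^2-1$ satisfy $|t_l|\le\epsilon_n$, for some $\epsilon_n\to0$. Let $\Sigma_l$ be the part of $\Sigma$ belonging to variance $l$, and put
\begin{gather*}
T_l=V^{-1/2}\Sigma_lV^{-1/2},\qquad G_\sigma=\Big(\Id+\sum_lt_lT_l\Big)^{-1},\\
O=V^{-1/2}XI_n^{-1/2},\qquad\xi=V^{-1/2}(\Y-X\delta_0).
\end{gather*}
The $T_l$ are contractions and $O^TO=\Id$. Given $\sigma$, the marginal likelihood of $\delta$ is proportional to the density $\varphi_\sigma$ of $N(\hat\delta_\sigma,I_\sigma^{-1})$, where
\[
I_n^{-1/2}I_\sigma I_n^{-1/2}=O^TG_\sigma O,\qquad I_n^{1/2}(\hat\delta_\sigma-\delta_0)=(O^TG_\sigma O)^{-1}O^TG_\sigma\xi .
\]
By \eqref{e4}, $\E_0f_0(\Z)^TV^{-1}f_0(\Z)\le Cq_n$. Since $\Sigma\preceq V$, it follows that $\E_0(u^T\xi)^2\le C(1+q_n)$ for every $\Z$-measurable $u$ with $|u|\le1$. The Neumann series of $G_\sigma$ contains $(2J)^m$ products of $m$ matrices $T_l$. Therefore
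\[
\E_0\sup_\sigma|O^T(G_\sigma-\Id)\xi|\le C\sqrt{1+q_n}\sum_{m\ge1}(2J\epsilon_n)^m=o(\sqrt{1+q_n}).
\]
Uniformly in $\sigma$, we obtain
\begin{equation}\label{e6}
O^TG_\sigma O\to\Id,\qquad I_n^{1/2}(\hat\delta_\sigma-\hat\delta)=o_P(\sqrt{1+q_n}).
\end{equation}
Also $I_n^{1/2}(\hat\delta-\delta_0)=O^T\xi$ is of order $\sqrt{1+q_n}$ in probability. In particular, $\hat\delta_\sigma\to\delta_0$ uniformly.

Outside any fixed neighborhood of $\delta_0$, the mass of $\varphi_\sigma$ tends to zero and $\varphi_\sigma\le Cn^{J/2}e^{-c\sqrt n}$, with probability tending to one. The prior density $\pi_\delta$ is integrable, and is continuous and positive at $\delta_0$. Hence $\int|\pi_\delta-\pi_\delta(\delta_0)|\varphi_\sigma\to0$. So the conditional posterior of $\delta$ is within $o_P(1)$ of $\varphi_\sigma$ in total variation, uniformly in $\sigma$. This gives the rate for $\delta$. Consistency for $f$ follows, and (a) is proved.

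\emph{Part (b).} Suppose that for all $h\in\HH$ and all $j$ there is $P\in\mathcal P_d$ with $|h_j-P|\le C\|h\|_\HH$ at the selected points. With $\vv$ from Lemma~\ref{lthin}, we have $b_j=\vv^T(b_jH-h_j)+\vv^T(h_j-P)$. By \eqref{e4}, this implies $\lambda_n\ge cn/d$.

For Mat\'ern kernels let $t=n^{1/(2\nu+1)}$ and $d=\lceil e^2t\rceil$. Extend $h_j$ to $\R$ with Sobolev norm of order $\nu+1/2$ at most $C\|h\|_\HH$. Its frequencies below $t$ are handled by (F4). Applying the dual of (F3) to dyadic frequency blocks bounds the Euclidean norm of the rest by
\[
C\|h\|_\HH\sum_{m\ge0}(n+2^mt)^{1/2}(2^mt)^{-\nu-1/2}\le C\|h\|_\HH .
\]
Thus $\lambda_n\ge cn/t$. The choice $h_j=f_j^t$ gives $q_n\le Cnt^{-2s}$, so the rate is $t^{1/2-s}$.

For squared exponential kernels, $|h_j^{(m)}(z)|^2\le\|h\|_\HH^2\int\omega^{2m}S_j\le C^mm!\,\|h\|_\HH^2$. Taylor's theorem gives
\begin{equation}\label{e7}
\inf_{P\in\mathcal P_m}\|h_j-P\|_\infty\le C^m(m!)^{-1/2}\|h\|_\HH .
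\end{equation}
Conversely, expanding $e^{a^2zz'}$ shows that $e^{-a^2z^2/2}\sum_kc_kz^k$ has squared RKHS norm $r^{-2}\sum_kc_k^2k!a^{-2k}$. The coefficients of $P\in\mathcal P_m$ are at most $C^m\|P\|$ in absolute value. So, if $K_j$ has inverse length scale $a_j$,
\begin{equation}\label{e8}
\|e^{-a_j^2z^2/2}P\|_{K_j}^2\le C^mm!\,\|P\|^2 .
\end{equation}
Note that $\|h\|_\HH^2\le\sum_j\|h_j\|_{K_j}^2$, and that $C^{\pm m}m!=n^{\gamma+o(1)}$ when $m\sim\gamma k_n$. Using \eqref{e7} with $d=\lceil2k_n\rceil$ gives $\lambda_n\ge cn/k_n$. The Sobolev function $e^{a_j^2z^2/2}f_{j0}$ is within $Ck_n^{-s}$ of $\mathcal P_{\lfloor k_n/2\rfloor}$ in $L^2[-1,1]$. By \eqref{e8}, $q_n\le Cnk_n^{-2s}$, so the rate is $k_n^{1/2-s}$.

\emph{Part (c).} Here $q_n\le\|f_0\|_\HH^2$, so \eqref{e6} gives the total variation limit. Given $\Z$, the vector $I_n^{1/2}(\hat\delta-\delta_0)$ is Gaussian with covariance
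\[
\Psi_n=I_n^{-1/2}X^TV^{-1}\Sigma V^{-1}XI_n^{-1/2}\preceq\Id .
\]
By \eqref{e5}, the norm of its mean is $\sup\{\langle h^b,f_0\rangle_\HH:b^TI_nb=1\}$. For such $b$, \eqref{e4} gives $\|h^b\|_\HH\le1$ and $n^{-1}|h^b(\Z)|^2\le C/\lambda_n\to0$. The unit ball of $\HH$ is equicontinuous, so Lemma~\ref{lthin} implies $\sup_b\max_j\|h_j^b\|_\infty\to0$. Finite combinations of kernel sections are dense in $\HH$, so the mean tends to zero.

The endpoints of the credible interval for $u^T\delta$ are $u^T\hat\delta\pm(z_*+o_P(1))(u^TI_n^{-1}u)^{1/2}$, where $z_*$ is the corresponding normal quantile. The coverage claim follows from $\Psi_n\preceq\Id$. \qed

\subsection{Proof of Theorem \ref{t4}}
Write $b^TI_nb=F(b)+\|h^b\|_\HH^2$, where $F(b)=|\Sigma^{-1/2}(Xb-h^b(\Z))|^2$. Let $\mathsf w_j(z)=p_j(z)/\sigma_{\pm j0}^2$, with the sign that of $z$. Fix $\gamma\in(0,1)$. All estimates below are uniform in $|b|=1$.

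Let $m=\lfloor(1-\gamma)k_n\rfloor$. In \eqref{e4} take $h_j=b_je^{-a_j^2z^2/2}P_j$, with $P_j\in\mathcal P_m$ given by Lemma~\ref{lstep} for the weight $\mathsf w_j$. By \eqref{e8}, the penalty is at most $n^{1-\gamma+o(1)}$. The residuals are bounded, so the sum of squares is within $O_P(\sqrt n)$ of its mean. Thus
\[
b^TI_nb\le\frac{1+o_P(1)}{1-\gamma}\,b^T\Gamma_n^{-1}b .
\]

Now let $m=\lceil(1+\gamma)k_n\rceil$. Since $\|h^b\|_\HH^2\le Cn$, \eqref{e7} places $h_j^b$ within $n^{-\gamma/2+o(1)}=o(m^{-1/2})$ of $\mathcal P_m$ in the supremum norm. Every $\psi\in\mathcal P_m+\R H$ satisfies $\|\psi\|_\infty\le Cm\|\psi\|$, by Legendre expansion on each half-interval. So the empirical Gram matrix of an $L^2(\mathsf w_j)$-orthonormal basis of this space is $\Id+O_P(m^3/\sqrt n)$. Lemma~\ref{lstep} then gives
\[
F(b)\ge\frac{1-o_P(1)}{1+\gamma}\,b^T\Gamma_n^{-1}b .
\]

As $\gamma$ is arbitrary, $\Gamma_n^{1/2}I_n\Gamma_n^{1/2}\to\Id$ and $\|h^b\|_\HH^2=o_P(b^TI_nb)$. By \eqref{e5}, $F(b)=b^TI_n^{1/2}\Psi_nI_n^{1/2}b$, so $\Psi_n\to\Id$. Both limits now follow from Theorem~\ref{t3}(c) and its proof.

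For the minimax claim, let $b$ be the $j$th column of $I_n^{-1}$, so that $b^TI_nb=b_j=(1+o_P(1))(\Gamma_n)_{jj}$. The estimator $\hat\delta_j$ has variance at most $b_j$ and squared bias at most $B^2\|h^b\|_\HH^2=o_P(b_j)$.

Conversely, consider the family $(f_0,\delta_0)=u(-h^b,b)/\sqrt{b_j}$. It lies in the class for $|u|\le u_n$, where $u_n\to\infty$ in probability. The Fisher information for $u$ is $F(b)/b_j\le1$, and $\delta_{j0}=u\sqrt{b_j}$. The van Trees inequality bounds the minimax risk below by $b_j/(1+\pi^2/u_n^2)$. \qed

\subsection{Lemmas}\label{slem}
The first lemma is a version of the usual evidence bound; see Ghosal and van der Vaart (2017, Chapter 8).

\begin{lemma}\label{lcm}
Assume (P1) with $L\ge1$. Let $A$ be an event of the data and $U$ a set of parameters such that $\PP(A\cap U)\le Ce^{-cD}$ for all $\Z$. Then $\E_0\Pi_n(U)\le P_0(A^c)+C'L/D$.
\end{lemma}
\begin{proof}
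We may assume $L\le cD/4$. Let $\Lambda_\theta$ be the log-likelihood ratio of the truth against $\theta$, and let $\Pi'$ be the prior conditioned on the set in (P1). On that set, the Gaussian divergence formula gives $\E_0\Lambda_\theta\le CL$. Also $\E_0\Lambda_\theta^-\le\E_0e^{-\Lambda_\theta}\le1$. By Markov's inequality, $\int\Lambda_\theta^+d\Pi'\le cD/4$ except with probability $CL/D$.

When this holds, Jensen's inequality gives $\int e^{-\Lambda_\theta}d\Pi\ge e^{-cD/2}$. By Bayes' formula and Fubini's theorem, the intersection of this event with $A$ contributes at most $e^{cD/2}\E_0\PP(A\cap U)\le Ce^{-cD/2}$ to $\E_0\Pi_n(U)$.
\end{proof}

\begin{lemma}\label{lthin}
With probability at least $1-C/n$, each group contains $1/n$-separated points $x_1,\dots,x_N$, selected using $\Z$ only, with the following properties.
\begin{itemize}
\item[(i)] Every subinterval of $[-1,1]$ of length $\ell\ge C\log n/n$ contains at least $cn\ell$ of them.
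\item[(ii)] If $1\le d\le c\sqrt{n/\log n}$, then $n\|\psi\|^2\le C|\psi|^2=C\sum_i\psi(x_i)^2$ for all $\psi\in\mathcal P_d+\R H$. This space contains a vector $\vv$ with $\vv^TH=1$, $\vv\perp\mathcal P_d$ and $|\vv|^2\le Cd/n$.
\end{itemize}
\end{lemma}
\begin{proof}
Divide $[-1,1]$ into cells of length $1/n$, and keep one point from each occupied even-numbered cell. The occupancy indicators are negatively associated and have means at least $c$. Chernoff's bound and a union bound over the $O(n^2)$ runs of cells give (i).

For (ii), partition each half-interval into pieces of length $\ell\asymp\log n/n$ to which (i) applies. For $z$ and $x_i$ in one piece, $\psi(z)^2\le2\psi(x_i)^2+2\ell\int_{\rm piece}\psi'^2$. Average over $x_i$, integrate over $z$ and sum over the pieces. This gives $\|\psi\|^2\le C|\psi|^2/n+2\ell^2\|\psi'\|^2$, with the derivative taken off $0$. The $L^2$ Markov inequality for polynomials, applied on each half-interval, gives $\|\psi'\|\le Cd^2\|\psi\|$. So the last term can be absorbed into the left side.

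By Lemma~\ref{lstep}, $\|H-P\|^2\ge c/d$ for all $P\in\mathcal P_d$. The residual $u$ of $H$ after projection onto $\mathcal P_d$ in $\R^N$ therefore has $|u|^2\ge cn/d$. Take $\vv=u/|u|^2$.
\end{proof}

\begin{lemma}\label{lspec}
Take the points of Lemma~\ref{lthin} and $1\le D\le c\sqrt{n/\log n}$. There are a constant $C_1\ge2$ and an $N\times D$ matrix $\mathsf B$ with orthonormal columns for which the following holds. Let $S$ be any even spectral density that is nonincreasing on $(0,\infty)$. Put $\Omega=C_1D$, $S^+=\min\{S,S(\Omega)\}$ and $\kappa=nS(\Omega)+\int S^+$. Then the covariance matrix $G$ at the points $x_i$ generated by $S^+$ satisfies
\[
G\preceq C\kappa\Id,\qquad\mathsf B^TG\mathsf B\succeq c\kappa\Id .
\]
\end{lemma}
\begin{proof}
By monotonicity, $S^+=\int_0^{S(\Omega)}1_{[-T(u),T(u)]}du$ almost everywhere, with $T(u)\ge\Omega$. Also $\kappa=\int_0^{S(\Omega)}(n+2T(u))du$. It thus suffices to prove both bounds for the density $1_{[-T,T]}$ with $T\ge\Omega$, and with $n+T$ in place of $\kappa$. The upper bound is (F3).

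For $k=1,\dots,D$, the interval $\Delta_k=[(k-1)/D,(k-\frac12)/D]$ contains $N_k\asymp n/D$ points. Let the $k$th column of $\mathsf B$ be $1_{\Delta_k}/\sqrt{N_k}$. The density $1_{[-T,T]}$ dominates $(1-|\omega|/T)_+$, whose kernel is $F_T(x)=4\sin^2(Tx/2)/(Tx^2)$. This kernel is nonnegative, and is at least $T/2$ for $|x|\le1/T$. Let $\mathsf F=(F_T(x_i-x_{i'}))_{i,i'}$.

Split $\Delta_k$ into at most $T/D$ pieces of length at most $1/T$. By Cauchy--Schwarz, at least $\max(N_k,N_k^2D/T)$ ordered pairs of points, including equal ones, share a piece. So each diagonal entry of $\mathsf B^T\mathsf F\mathsf B$ is at least $c(n+T)$.

The distance between $\Delta_k$ and $\Delta_l$ is at least $|k-l|/(2D)$. The off-diagonal entries in row $k$ therefore sum to at most
\[
C\frac nD\sum_{l\ne k}\frac{D^2}{T(k-l)^2}\le\frac{Cn}{C_1}.
\]
For large $C_1$, diagonal dominance gives the lower bound.
\end{proof}

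\begin{lemma}\label{lnuis}
Fix a group $j$, the points of Lemma~\ref{lthin}, and $1\le D\le n$. Let $\mathcal S$ be a function space of dimension at most $CD$ on which $n\|\psi\|^2\le C|\psi|^2$, and let $\mathsf P$ be the projection onto it in $\R^N$. Split $R=y-\mu_j$ into $R_\pm\in\R^{N_\pm}$ according to the sign of $x_i$. For a large constant $C$, let
\[
A_1=\Big\{|\mathsf PR|\le C\sqrt D,\ \max_\pm\big||R_\pm|-\sigma_{\pm j0}\sqrt{N_\pm}\big|\le C\sqrt D\Big\}.
\]
Call a function $\eta$ small if $n\|\eta\|^2+|\eta|^2\le CD$. Then:
\begin{itemize}
\item[(i)] $P_0(A_1^c\mid\Z)\le Ce^{-D}$.
\item[(ii)] $\PP(A_1,\ \max_\pm\sigma_{\pm j}>C_0)\le2e^{-D}$ for a large constant $C_0$.
\item[(iii)] Outside an event of $\PP$-probability $Ce^{-D}$, the following implication holds. If $A_1$ occurs and $f_j+\delta_jH-\mu_j=\psi+\eta$ with $\psi\in\mathcal S$ and $\eta$ small, then $\|\psi+\eta\|+\max_\pm|\sigma_{\pm j}-\sigma_{\pm j0}|\le C'\sqrt{D/n}$.
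\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is concentration of Gaussian norms. On $A_1$ we have $|R_\pm|\le C\sqrt{N_\pm}$, because $N_\pm\ge cn$. So (ii) follows from (F2), applied conditionally on the parameters.

For (iii) we may assume $\sigma_{\pm j}\le C_0$, by (ii). Under $\PP$ we have $R=\psi+\eta+\varepsilon$. Except with probability $Ce^{-D}$, both $|\mathsf P\varepsilon|$ and $||\varepsilon_\pm|-\sigma_{\pm j}\sqrt{N_\pm}|$ are at most $C\sqrt D$. Then $|\psi|\le|\mathsf PR|+|\eta|+|\mathsf P\varepsilon|\le C\sqrt D$, which gives the bound on $\|\psi+\eta\|$. It also gives $|R-\varepsilon|\le C\sqrt D$. Comparing $|R_\pm|$ with $|\varepsilon_\pm|$ yields the bound on $\sigma_{\pm j}$.
\end{proof}

\begin{lemma}\label{lmass}
Let $W\sim{\rm GP}(0,K)$ have covariance operator $\mathcal K$ on $L^2[-1,1]$. Suppose that $L\ge1$ and that, for some $h$ in the RKHS of $K$,
\[
\log\det(\Id+n\mathcal K)+n\|f-h\|^2+\|h\|_K^2\le L .
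\]
Then $P(n\|W-f\|^2\le4L)\ge e^{-2L}$. For a squared exponential kernel with $r^2\le2n$, the log-determinant is at most $C(a\sqrt{\log n}+\log n)\log n$.
\end{lemma}
\begin{proof}
Gaussian integration in an eigenbasis of $\mathcal K$ gives
\[
\E e^{-n\|W-f\|^2/2}=\det(\Id+n\mathcal K)^{-1/2}\exp\Big(-\tfrac12\inf_h\{n\|f-h\|^2+\|h\|_K^2\}\Big)\ge e^{-L/2}.
\]
The probability is thus at least $e^{-L/2}-e^{-2L}\ge e^{-2L}$.

For the second claim, the spectral mass beyond $Ca\sqrt{\log n}$ is at most $1/n$. By (F4), $W$ is within $C/n$ of $\mathcal P_d$ in mean square for some $d\le C(a\sqrt{\log n}+\log n)$. Hence the eigenvalues after the first $d+1$ sum to at most $C/n$. Each of the first $d+1$ contributes at most $C\log n$.
\end{proof}

The last lemma uses Bernstein's passage from polynomials to entire functions (see Ganzburg, 2008) and the diagonalization of the finite Hilbert transform (Koppelman and Pincus, 1959).

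\begin{lemma}\label{lstep}
Let $c\le\mathsf w\le C$ on $[-1,1]$, with one-sided limits $\mathsf w(0\pm)=1/v_\pm$. Then
\[
\lim_{m\to\infty}m\min_{P\in\mathcal P_m}\int_{-1}^1(H-P)^2\mathsf w=\frac1{\pi\LM(v_+,v_-)}.
\]
For any fixed $a\ge0$, this limit is also attained by uniformly bounded functions $e^{-a^2z^2/2}P$, $P\in\mathcal P_m$, in place of $P$.
\end{lemma}
\begin{proof}
Let $\mathcal B_\tau$ be the functions in $L^2(\R)$ with spectrum in $[-\tau,\tau]$. Let $F_0$ be the primitive, vanishing at $-\infty$, of a real Schwartz function in $\mathcal B_{1/2}$ with integral one. Let $\bar{\mathsf w}$ equal $1/v_\pm$ on the two half-lines, and put
\[
\Lambda=\inf_{G\in\mathcal B_1}\int_\R(H-F_0-G)^2\bar{\mathsf w}.
\]
We show that the limit is $\Lambda$ and then compute it.

\emph{Upper bound.} Let $G\in\mathcal B_\tau$ with $1/2\le\tau<1$, and put $F=F_0+G$. Then $F$ is entire and $|F(z)|\le Ce^{\tau|\Im z|}$. Consider the ellipse with foci $\pm1$ and semi-minor axis $\sinh u$. By Bernstein's theorem on this ellipse, $e^{a^2z^2/2}F(mz)$ is within $Ce^{m(\tau\sinh u-u)}$ of $\mathcal P_m$ on $[-1,1]$. This error is exponentially small when $u$ is small. By dominated convergence,
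\[
m\int_{-1}^1(H(z)-F(mz))^2\mathsf w(z)\,dz\to\int_\R(H-F)^2\bar{\mathsf w}.
\]
The union of the $\mathcal B_\tau$, $\tau<1$, is dense in $\mathcal B_1$, and $\|G\|_\infty\le\|G\|_{L^2(\R)}$ on $\mathcal B_1$. A diagonal argument gives uniformly bounded approximants with limit $\Lambda$.

\emph{Lower bound.} Let $P_m$ be the minimizer, and let $\tilde P_m\in\mathcal P_m$ be exponentially close to $F_0(mz)$. By the upper bound, $Q_m=P_m-\tilde P_m$ satisfies $\|Q_m\|^2\le C/m$. Put $G_m(t)=Q_m(\sin(t/m))\cos(t/m)$. This is a trigonometric polynomial of degree $m+1$ in $t/m$, with $\int_{-\pi m}^{\pi m}G_m^2\le2m\|Q_m\|^2\le C$. Cauchy--Schwarz on its coefficients gives $\|G_m\|_\infty\le C$.

Every subsequence therefore has a further subsequence that converges weak-$*$ in $L^\infty$. Its limit $G$ is square integrable with spectrum in $[-1,1]$. For fixed $T$, the substitution $z=\sin(t/m)$ gives
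\[
m\int_{-1}^1(H-P_m)^2\mathsf w\ge\int_{-T}^T(H-F_0-G_m)^2\bar{\mathsf w}-o(1).
\]
Weak lower semicontinuity, followed by $T\to\infty$, bounds the lower limit below by $\Lambda$.

\emph{The value of $\Lambda$.} We use the Fourier transform $\int e^{-i\omega t}\phi(t)dt$. Let $\psi$ be the projection of $H-F_0$ onto $\mathcal B_1^\perp$. Its transform is $1_{|\omega|>1}/(i\omega)$, so $\int\psi^2=1/\pi$. Let $\mathcal A$ be the compression to $\mathcal B_1^\perp$ of multiplication by ${\rm sgn}(t)$. The Schur complement formula gives
\[
\Lambda=\Big\langle\psi,\Big(\frac{v_++v_-}2+\frac{v_+-v_-}2\mathcal A\Big)^{-1}\psi\Big\rangle .
\]
On the Fourier side, $\mathcal A$ has the principal value kernel $1/(i\pi(\omega-\omega'))$ on $\{|\omega|>1\}$. The map $\phi\mapsto\phi(\coth u)/\sinh u$ is unitary from $L^2(|\omega|>1)$ onto $L^2(\R)$. It sends $1/\omega$ to ${\rm sech}\,u$, and it turns $\mathcal A$ into convolution with $i/(\pi\sinh u)$. The Fourier transforms of these two functions are $\pi\,{\rm sech}(\pi\xi/2)$ and $\tanh(\pi\xi/2)$.

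Since $\tanh'={\rm sech}^2$, the spectral measure of $\mathcal A$ at $\psi$ is uniform on $[-1,1]$, with total mass $1/\pi$. Hence
\[
\Lambda=\frac1\pi\int_0^1\frac{dx}{xv_++(1-x)v_-}=\frac1{\pi\LM(v_+,v_-)}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{pce}}
We construct
\[
K(z,z')=\sum_{k\ge1}c_k\{(zz')^{k-1}+\phi_k(z)\phi_k(z')\}
\]
inductively, with polynomials $\phi_k$ and $c_k>0$. Let $K^{(k)}$ be the $k$th partial sum. Let $E_k$ be the span of $1,\dots,z^{k-1}$ and $\phi_1,\dots,\phi_{k-1}$.

Consider the coefficient of $H$ in the $L^2$ projection of $f_0$ onto $E_k+\R\phi+\R H$. It equals $-1$ at $\phi=f_0+H$. It is continuous in $\phi\in L^2$ at that point, because $f_0$ and $H$ are linearly independent modulo polynomials. Choose a polynomial $\phi_k$ for which it is below $-3/4$.

For any $c_k>0$, the kernel $K^{(k)}$ gives a finite-dimensional Gaussian linear model. Its posterior for $\delta$ concentrates at this projection coefficient as $n\to\infty$. So there is a sample size $n(k)>n(k-1)$ at which $\E_0\Pi_{n(k)}(\delta<-1/2)>1-1/k$. For fixed $n$, this expectation is continuous in the kernel under uniform convergence, by dominated convergence. The inequality thus persists for all kernels within some distance $\tau_k>0$ of $K^{(k)}$.

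At stage $k$, choose $c_k$ so that the $k$th term has $C^k$ norm at most $2^{-k}\min(1,\tau_1,\dots,\tau_{k-1})$, and then choose $n(k)$ and $\tau_k$. The sum $K$ is $C^\infty$, its RKHS contains every monomial, and it satisfies the inequality at every $n(k)$. \qed

\end{document}
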